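\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\HH{\mathbb{H}}
\def\KK{\mathbb{K}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\n{\mathbf{n}}
\def\eps{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{The Christoffel function at the boundary, with applications to topological inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that thresholding the Christoffel function recovers the topology of the support of a measure. The support is any compact domain of $\R^p$ with $C^{2,\alpha}$ boundary; it need not be convex or connected. First, we find the scaling limit of the Christoffel--Darboux kernel at every boundary point. It is a Fourier--Bessel integral over a convex body, and the error is a negative power of the degree $d$. Second, we deduce that over a wide range of thresholds the level sets are ambient isotopic to the support, and we locate them to leading order. Last, we treat samples of size $n$. The set where the empirical Christoffel function is at least $1/n$ has the right topology when $n\geq Cd^{p+1}\log n$ and $d$ exceeds a power of $\log n$. It has a diverging number of spurious components when $n= d^{p+1}(\log n)^{1-\eps}$.
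\end{abstract}

\section{Introduction}
The purpose of this paper is to show that a single polynomial inequality, obtained by inverting an empirical moment matrix, describes the support of a distribution up to isotopy. The polynomial is the reciprocal $Q_{\mu,d}=1/\Lambda_{\mu,d}$ of the Christoffel function of degree $d$. For the measures considered here, it grows polynomially with $d$ on the support $S$ of $\mu$ and exponentially outside.

Lasserre and Pauwels \cite{LP} used this dichotomy to construct sublevel sets of $Q_{\mu,d}$ that converge to $S$ in Hausdorff distance. They proposed to feed such sets to the algorithms of real algebraic geometry in order to infer the Betti numbers of $S$. They also observed over-fitting when the degree is too large for the sample, and left its analysis open.

Hausdorff convergence, at any rate, does not justify this proposal. A sublevel set of a polynomial of degree $2d$ can be very close to $S$ and still have many small components, holes and handles. To exclude them one has to control the \emph{gradient} of $Q_{\mu,d}$ in the thin layer around $\partial S$ where polynomial growth turns into exponential growth. Two-sided bounds on the values of $Q_{\mu,d}$ do not give this control directly. We obtain it from an asymptotic formula in that layer.

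\subsection*{Contributions}
Throughout, $S$ is a compact domain with $C^{2,\alpha}$ boundary.

I. We prove boundary universality for the Christoffel--Darboux kernel (Theorem \ref{th:univ}). Each $y\in\partial S$ carries a convex body $B_y$. After rescaling by $1/d$ along the boundary and by $1/d^2$ across it, the kernel converges to an explicit integral over $B_y$. In particular $d^{p+1}\Lambda_{\mu,d}(y)$ has a positive limit.

II. We prove that $\{Q_{\mu,d}\leq\tau\}$ is ambient isotopic to $S$ for all thresholds $\tau$ between a constant times $d^{p+1}$ and $\exp(d^{\gamma'})$, for some $\gamma'>0$ (Theorem \ref{th:level}). The density only has to be bounded above and below. This range contains the thresholds of \cite{LP}, whose Hausdorff error we determine to leading order.

III. We find how many samples are needed. For the estimator $\{\Lambda_{\mu_n,d}\geq1/n\}$, correct topology gives way to over-fitting at $n=d^{p+1}(\log n)^{1+o(1)}$ (Theorems \ref{th:emp} and \ref{th:over}).

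\subsection*{Comparison with existing literature}
In one variable, Bessel limits and Christoffel asymptotics at an endpoint are known for general supports \cite{Lub,DT}. In several variables Kro\'o and Lubinsky \cite{KL} proved boundary universality for the ball, where explicit formulas are available. For general smooth domains, the results we know give the order of magnitude of the Christoffel function; see for instance \cite{DP,CD}.

Vu, Bachoc and Pauwels \cite{VBP} obtained Hausdorff rates close to $n^{-1/(p+2)}$ for the empirical estimator. Roos Hoefgeest and Slot \cite{RS} built a persistence module from the Christoffel--Darboux kernel and showed that it is robust to outliers. To our knowledge, the topology of an individual sublevel set had not been identified. Topological guarantees do exist for distance-based estimators \cite{NSW,AB}, which keep sample points instead of moments.

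Several ideas below are borrowed. Localization by a rapidly decreasing factor is a standard device for Christoffel functions, used in \cite{KL,LP}. The body $B_y$ is a boundary analogue of the one that Bedford and Taylor \cite{BT} and Baran \cite{Ba} attach to interior points. Comparison with a model space through the $\bar\partial$-equation comes from the theory of Bergman kernels, which Berman and Ortega-Cerd\`a \cite{BO} applied to real polynomials.

\subsection*{Organisation of the paper}
Section \ref{sec:not} fixes notation and lists the known results that we use. The theorems are stated in Section \ref{sec:main} and applied in Section \ref{sec:app}. Their proofs are in the Appendix, Section \ref{sec:proofs}.

\section{Notation, definitions and preliminary results}\label{sec:not}
\subsection{Notation and definitions}
For $z\in\C^p$ we write $z=(z',z_p)$ with $z'\in\C^{p-1}$. The dot denotes the bilinear product, so that $z\cdot z=\sum_jz_j^2$, and $|z|$ is the Hermitian norm. Thus $\re(z\cdot z)=|z|^2-2|\im z|^2$. We abbreviate plurisubharmonic to psh. The functions $J_0$, $I_0$, $I_1$ are the usual Bessel and modified Bessel functions.

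Two sets $S,S'\subset\R^p$ are \emph{isotopic} if there is a continuous family $(\Gamma_s)_{0\leq s\leq1}$ of $C^1$ diffeomorphisms of $\R^p$ with $\Gamma_0={\rm id}$ and $\Gamma_1(S)=S'$. The two sets are then homeomorphic, and so are their boundaries and their complements.

\subsubsection*{Christoffel function}
The space $\R[X]_d$ of polynomials of degree at most $d$ has dimension $s(d)=\binom{p+d}{d}$. Let $\nu$ be a finite measure for which the $L^2(\nu)$ seminorm is a norm on $\R[X]_d$, and let $(P_j)$ be an orthonormal basis. The Christoffel--Darboux kernel is $\kappa_{\nu,d}(z,\tilde z)=\sum_jP_j(z)P_j(\tilde z)$. For $x\in\R^p$,
\begin{equation}\label{eq:ext}
Q_{\nu,d}(x):=\frac1{\Lambda_{\nu,d}(x)}:=\kappa_{\nu,d}(x,x)=\max_{0\neq P\in\R[X]_d}\frac{P(x)^2}{\int P^2d\nu}.
\end{equation}
We put $S_{\nu,d}(\tau)=\{x\in\R^p:Q_{\nu,d}(x)\leq\tau\}$.

\subsubsection*{The support}
The following holds throughout the paper.
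\begin{assumption}\label{ass}
(a) $p\geq2$, $0<\alpha\leq1$, and $S\subset\R^p$ is nonempty and compact. Near each boundary point, $S$ is the epigraph of a $C^{2,\alpha}$ function in suitable orthonormal coordinates.

(b) $d\mu=w\,d\lambda_S$, where $\lambda_S$ is Lebesgue measure on $S$ and $0<w_-\leq w\leq w_+<\infty$.
\end{assumption}
Positive constants $c,C$ may depend on $S$ and $w$. They never depend on the degree, the sample size or the boundary point.

Let $\n(y)$ be the outer unit normal. Fix $\rho>0$ such that $(y,t)\mapsto y+t\n(y)$ is a $C^1$ diffeomorphism from $\partial S\times(-2\rho,2\rho)$ onto the $2\rho$-neighbourhood of $\partial S$. Each boundary point has an inner and an outer tangent ball of radius $\rho$, and $S$ is a union of closed balls of radius $\rho$.

\subsubsection*{Boundary charts}
For $y\in\partial S$ choose an orthonormal frame $e_1,\dots,e_p$ with $e_p=-\n(y)$. Within a fixed distance $r_0\leq1$ of $y$, the point $y+\sum x_je_j$ lies in $S$ if and only if $x_p\geq\varphi_y(x')$. Here
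\begin{equation}\label{eq:graph}
|\varphi_y(x')-q_y(x')|\leq C|x'|^{2+\alpha}
\end{equation}
for a quadratic form $q_y$ with bounded coefficients. Define
\[\Phi_y(a)=y+\sum_{j<p}a_je_j+(a_p+q_y(a'))e_p,\qquad \Psi_{y,d}(a)=\Phi_y(a'/d,\,a_p/d^2).\]
These are polynomial automorphisms of $\C^p$, with Jacobians of modulus $1$ and $d^{-p-1}$. We write $[a]=(|a'|^2+|a_p|)^{1/2}$ and $\HH=\{a\in\R^p:a_p\geq0\}$.

\subsubsection*{Extremal function}
Call $u$ a \emph{competitor} if it is psh on $\C^p$, $u\leq0$ on $S$, and $u(z)\leq\log(1+|z|)+O(1)$. The Siciak extremal function $V=V_S$ is the supremum of all competitors. By definition, a complex polynomial of degree at most $d$ satisfies
\begin{equation}\label{eq:BW}
|P|\leq e^{dV}\max_S|P|\quad\text{on }\C^p.
\end{equation}

\subsection{Known results}
\begin{itemize}
\item[(F1)] For the unit ball $\mathbf B\subset\R^p$ and $x\in\mathbf B$, one has $Q_{\lambda_{\mathbf B},d}(x)\leq Cd^p/(\sqrt{1-|x|^2}+1/d)$; see \cite{PX}. Applying (\ref{eq:ext}) to inner balls gives
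\begin{equation}\label{eq:nik}
Q_{\mu,d}(x)\leq \frac{Cd^p}{\sqrt{\dist(x,\partial S)}+1/d}\leq Cd^{p+1},\qquad x\in S.
\end{equation}
\item[(F2)] Lundin's formula \cite[Section 5.4]{Kl} reads
\[\cosh 2V_{\mathbf B}(z)=|z|^2+|z\cdot z-1|=1+2|\im z|^2+|z\cdot z-1|+\re(z\cdot z-1).\]
\item[(F3)] Let $h$ be the support function of a compact convex set. An entire function bounded by $C(1+|z|)^Ce^{h(\im z)}$ is the Fourier transform of a distribution supported in that set \cite[Theorem 7.3.1]{H2}.
\item[(F4)] If $U$ is psh on $\C^p$ and $\phi\in C_c^\infty(\C^p)$, the equation $\bar\partial u=\bar\partial\phi$ has a solution with $\int|u|^2e^{-2U}(1+|z|^2)^{-2}\leq\int|\bar\partial\phi|^2e^{-2U}$ \cite[Theorem 4.4.2]{H1}. A smooth function $u$ on a ball of centre $z$ and radius $r$ satisfies $|u(z)|\leq C(r\sup|\bar\partial u|+r^{-p}\|u\|_{L^2})$ \cite[Section 15.1]{H2}.
\item[(F5)] Let $\mu$ be a probability measure and $\mu_n$ the empirical measure of $n$ independent samples. With probability at least $1-2s(d)\exp(-n/(10\max_SQ_{\mu,d}))$, every $P\in\R[X]_d$ satisfies $\frac12\int P^2d\mu\leq\int P^2d\mu_n\leq\frac32\int P^2d\mu$ \cite{Tr,CDL}.
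\end{itemize}

\section{The Christoffel function, its level sets and their empirical counterparts}\label{sec:main}
\subsection{The kernel at the boundary}
We first define the body that governs the limit.
\begin{prop}\label{prop:cone}
For each $y\in\partial S$ there is a convex body $B_y\subset\R^p$ with $c\mathbf B\subset B_y\subset C\mathbf B$, invariant under $\xi\mapsto-\xi$ and under $\xi\mapsto(\xi',-\xi_p)$, with the following property. Let $h_y$ be its support function and $H_y(a)=h_y(\im a',\im\sqrt{a_p})$. Then
\[|V(\Phi_y(a))-H_y(a)|\leq C[a]^{1+\alpha/33}\qquad\text{for } a\in\C^p,\ [a]\leq c.\]
\end{prop}
The half-height of $B_y$ is
\[b(y):=\max_{\xi\in B_y}\xi_p=\lim_{t\downarrow0}\frac{V(y+t\n(y))}{\sqrt t}.\]
The limit is uniform in $y$, so $b$ is continuous and positive. Put
\[d\sigma(\xi)=\frac{|\xi_p|\,d\xi}{4(2\pi)^{p-1}},\qquad
\KK_y(a,\tilde a)=\int_{B_y}e^{i\xi'\cdot(a'-\tilde a')}J_0(\xi_p\sqrt{a_p})\,J_0(\xi_p\sqrt{\tilde a_p})\,d\sigma(\xi),\]
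and fix the exponents $\gamma=\alpha/(132(p+4))$ and $\gamma'=\gamma/(2p+8)$.

\begin{thm}[Boundary universality]\label{th:univ}
Suppose that $w$ is $\alpha$-H\"older on $S$. For all large $d$, all $y\in\partial S$ and all $a,\tilde a\in\C^p$ with $[a],[\tilde a]\leq d^\gamma$,
\[\left|\frac{w(y)}{d^{p+1}}\,\kappa_{\mu,d}\big(\Psi_{y,d}(a),\Psi_{y,d}(\tilde a)\big)-\KK_y(a,\tilde a)\right|\leq Cd^{-\gamma}e^{H_y(a)+H_y(\tilde a)}.\]
In particular $d^{p+1}\Lambda_{\mu,d}(y)=w(y)/\sigma(B_y)+O(d^{-\gamma})$, uniformly on $\partial S$.
\end{thm}

\begin{rem}[Examples]\rm
For the unit ball, (F2) gives $B_y=\{|\xi'|^2+\xi_p^2/2\leq1\}$. When $p=2$ this yields $\sigma(B_y)=1/(3\pi)$, which agrees with the exact boundary value $Q_{\lambda_{\mathbf B},d}(y)=\pi^{-1}\sum_{k\leq d}(k+1)^2$.

If $S$ is convex with width $W(e)$ in direction $e$, the solution of Chebyshev's problem \cite{KS} gives
\[\cosh V(x)=1+2\max_{|e|=1}\frac{e\cdot x-\max_{z\in S}e\cdot z}{W(e)},\qquad x\in\R^p\setminus S.\]
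Hence $b(y)=2/\sqrt{W(\n(y))}$.
\end{rem}

\subsection{Topology of the level sets}
The next result uses only the size of the moment matrix, up to constant factors. It therefore covers rough densities and discrete measures.

\begin{thm}[Isotopy]\label{th:level}
For every $A\geq1$ there are $K$ and $d_0$, depending only on $S$ and $A$, such that the following holds. Let $d\geq d_0$ and let $\nu$ be a measure with
\begin{equation}\label{eq:equiv}
A^{-1}\int P^2d\lambda_S\leq\int P^2d\nu\leq A\int P^2d\lambda_S\qquad\text{for all }P\in\R[X]_d.
\end{equation}
Let $Kd^{p+1}\leq\tau\leq\exp(d^{\gamma'})$ and $T=\log(\tau/d^{p+1})$.
\begin{itemize}
\item[(a)] $\tau$ is a regular value of $Q_{\nu,d}$, and $S_{\nu,d}(\tau)$ is isotopic to $S$. More precisely, there is a $C^1$ function $t_\tau\colon\partial S\to(0,\rho)$ with
\[S_{\nu,d}(\tau)=S\cup\{y+t\n(y):y\in\partial S,\ 0\leq t\leq t_\tau(y)\}.\]
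\item[(b)] $\displaystyle t_\tau(y)=\Big(\frac{T+O(\log T)}{2\,b(y)\,d}\Big)^2$.
\item[(c)] The angle between $\nabla Q_{\nu,d}(y+t_\tau(y)\n(y))$ and $\n(y)$ is $O(T/d)$.
\end{itemize}
The implied constants depend only on $S$ and $A$.
\end{thm}
The measure $\mu$ satisfies (\ref{eq:equiv}) with $A=\max(w_+,1/w_-)$. By (a), the Hausdorff distance between $S_{\nu,d}(\tau)$ and $S$ equals $\max t_\tau$, and so does the distance between their boundaries.

For a H\"older density, the topology is correct as soon as the threshold exceeds the maximum of $Q_{\mu,d}$ on $S$.
\begin{cor}\label{cor:max}
If $w$ is $\alpha$-H\"older, then
\[\max_SQ_{\mu,d}=d^{p+1}\Big(\sup_{y\in\partial S}\frac{\sigma(B_y)}{w(y)}+O(d^{-\gamma})\Big).\]
For large $d$, conclusion (a) holds for $\nu=\mu$ whenever $\max_SQ_{\mu,d}<\tau\leq\exp(d^{\gamma'})$.
\end{cor}

\subsection{The empirical Christoffel function}
Now let $\mu$ be a probability measure, let $X_1,X_2,\dots$ be independent with law $\mu$, and let $\mu_n=\frac1n\sum_{i\leq n}\delta_{X_i}$. For $n\geq s(d)$ the function $Q_{\mu_n,d}$ is almost surely defined. Consider
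\[\widehat S_{n,d}=S_{\mu_n,d}(n)=\{x\in\R^p:\Lambda_{\mu_n,d}(x)\geq1/n\}.\]
This threshold requires no knowledge of $\mu$. By (\ref{eq:ext}), $\widehat S_{n,d}$ contains every sample point.

\begin{thm}[Topological consistency]\label{th:emp}
There are $K,d_0,c,C$, depending only on $S,w_-,w_+$, with the following properties. For $d\geq d_0$, with probability at least $1-2s(d)\exp(-cn/d^{p+1})$, conclusions (a), (b), (c) hold for $\nu=\mu_n$ and all $\tau\in[Kd^{p+1},\exp(d^{\gamma'})]$ simultaneously. If
\[d_n\geq(\log n)^{1/\gamma'}\qquad\text{and}\qquad n\geq Cd_n^{p+1}\log n\]
for large $n$, then almost surely $\widehat S_{n,d_n}$ contains $S$ and is isotopic to $S$ for all large $n$.
\end{thm}

Neither the power $p+1$ nor the power of the logarithm in the last condition can be lowered.
\begin{thm}[Over-fitting]\label{th:over}
Fix $\eps\in(0,1)$ and let $d=d_n$ satisfy
\[\max\{s(d),d^{2+\eps}\}\leq n\leq d^{p+1}(\log n)^{1-\eps}.\]
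With probability tending to $1$ as $n\to\infty$, the set $\widehat S_{n,d}$ has at least $n\,d^{-2-\eps/2}$ connected components that contain exactly one sample point each. In particular it is not homotopy equivalent to $S$.
\end{thm}

\section{Applications}\label{sec:app}
\subsection{The thresholding scheme of Lasserre and Pauwels}
The scheme of \cite[Section 3.2]{LP} starts from a sequence $\delta_k\downarrow0$ and an explicit level $m(\delta,d)\asymp\delta^p$. It takes for $d_k$ the least degree $d$ with
\[2^{3-\delta_kd/(\delta_k+\diam S)}\,d^p(e/p)^pe^{p^2/d}\leq m(\delta_k,d),\]
and returns $S_k=S_{\mu,d_k}(\tau_k)$ with $\tau_k=s(d_k)/m(\delta_k,d_k)$. Taking logarithms shows that $d_k\asymp\delta_k^{-1}\log(1/\delta_k)$. Hence $\tau_k\asymp d_k^{2p}/(\log d_k)^p$. Since $2p>p+1$, Theorem \ref{th:level} applies, with $T\sim(p-1)\log d_k$.

\begin{cor}
For all large $k$ the set $S_k$ is isotopic to $S$, and the Hausdorff distances satisfy
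\[d_H(S_k,S)=d_H(\partial S_k,\partial S)\sim\Big(\frac{(p-1)\log d_k}{2d_k\min b}\Big)^2\asymp\delta_k^2.\]
\end{cor}
On smooth domains the true error is thus of the order of the square of the resolution $\delta_k$ for which the scheme was designed.

\subsection{Betti numbers from a sample}
Take $d_n=\lfloor(n/\log^2n)^{1/(p+1)}\rfloor$. Then $\widehat S_{n,d_n}$ has no tuning parameter and commutes with invertible affine maps. It is computed from one pass over the data and one matrix inversion. By Theorem \ref{th:emp}, it is almost surely isotopic to $S$ for large $n$, at Hausdorff distance of order $(\log\log n/d_n)^2=n^{-2/(p+1)+o(1)}$.

The set is defined by one polynomial inequality of degree $2d_n$. For fixed $p$ it can be triangulated with a number of arithmetic operations polynomial in $d_n$ \cite{BPR}. The procedure suggested in \cite{LP} therefore returns the Betti numbers of $S$, and indeed its integral homology, for all large $n$.

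\subsection{Choice of the degree}
The empirical moment matrix stays invertible up to $d\asymp n^{1/p}$. Theorems \ref{th:emp} and \ref{th:over} show that the topology of $\widehat S_{n,d}$ breaks down much earlier, near $d=(n/\log n)^{1/(p+1)}$. The proof identifies the cause. A sample point very close to $\partial S$ can be alone in a box of width slightly more than $1/d$ and depth slightly more than $1/d^2$. The estimator then surrounds it with a component of its own.

\section{Conclusion}
We have determined the Christoffel--Darboux kernel at the boundary of a general smooth domain. This shows that one sublevel set of the empirical Christoffel polynomial has the isotopy type of the support, under a condition on the sample size that is sharp up to a factor $(\log n)^{o(1)}$.

The results have limits. The exponents $\gamma$ and $\gamma'$ are small and have not been optimized, and we give no numerical value for $d_0$. We do not treat boundaries with corners, densities that vanish at the boundary, or thresholds of order $d^p$, whose level sets run through the interior of $S$.

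\section{Appendix}\label{sec:proofs}
\subsection{Proof of Proposition \ref{prop:cone}}
\subsubsection{Preliminary lemmas}
\begin{lem}\label{lem:V}
(i) $V$ is a nonnegative competitor, and $|V(z)-V(\tilde z)|\leq C|z-\tilde z|^{1/2}$ on $\C^p$.

(ii) $V(z)\geq c|\im z|$ when $\dist(z,S)\leq1$.

(iii) Let $\Omega$ be bounded and open, and let $g$ be continuous on $\overline\Omega$ and psh in $\Omega$. If $g\leq V$ on $\partial\Omega$ and $g\leq0$ on $S\cap\Omega$, then $g\leq V$ in $\Omega$.
\end{lem}
\begin{proof}
The function $V$ is at most the extremal function of any inner ball. By (F2), it therefore has logarithmic growth and $V\leq C\dist(\cdot,S)^{1/2}$. So if $u$ is a competitor and $x\in\C^p$, then $u(\cdot+x)-C|x|^{1/2}$ is a competitor. This standard argument, due to B\l ocki, gives the H\"older bound. A continuous supremum of psh functions is psh, which proves (i). For (ii), apply (F2) to a ball containing $S$. For (iii), the function equal to $\max(g,V)$ in $\Omega$ and to $V$ outside is a competitor.
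\end{proof}

Fix $y$ and put $\beta=\alpha/4$. We unfold the boundary by setting
\[z(\zeta)=\Phi_y(\zeta',\zeta_p^2),\qquad v(\zeta)=V(z(\zeta)),\qquad\Sigma=\{\zeta\in\C^p:z(\zeta)\in S,\ |z(\zeta)-y|<r_0\}.\]
The function $v$ is continuous, psh and even in $\zeta_p$, and $v(0)=0$. Conversely, a continuous psh function of $\zeta$ that is even in $\zeta_p$ is a continuous psh function of $z$, because the branch hypersurface is removable.

If $\zeta\in\Sigma$, then $\zeta'$ and $\zeta_p^2$ are real, and $\zeta_p^2\geq-C|\zeta'|^{2+4\beta}$ by (\ref{eq:graph}). After decreasing $r_0$ we obtain
\begin{equation}\label{eq:Sigma}
|\im\zeta|\leq C|\zeta'|^{1+2\beta}\quad\text{and}\quad\zeta\cdot\zeta\geq0\qquad\text{on }\Sigma.
\end{equation}

We shall absorb the difference between $\Sigma$ and $\R^p$ with a barrier. For $|\theta|\leq\pi$ let
\[\psi_1(re^{i\theta})=r^{1+\beta}\cos\big((1+\beta)(|\theta|-\pi/2)\big).\]
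This function is continuous, and harmonic off the real axis. On that axis it equals $-\sin(\beta\pi/2)r^{1+\beta}$, and away from $0$ its derivatives into both half-planes are positive. Hence it is subharmonic. So $\psi(\zeta)=\sum_{j<p}\psi_1(\zeta_j)$ is psh, $|\psi|\leq C|\zeta|^{1+\beta}$, and $\psi\leq-c|\zeta'|^{1+\beta}$ on $\Sigma$.

\begin{lem}\label{lem:apriori}
For $|\zeta|\leq c$ we have $v(\zeta)\leq C|\zeta|$ and $|\im\zeta|\leq C_0\big(v(\zeta)+|\zeta|^{1+\beta}\big)$.
\end{lem}
\begin{proof}
Map the inner tangent ball at $y$ onto $\mathbf B$ by a similarity. The image $\tilde z$ of $z(\zeta)$ has $|\im\tilde z|=O(|\zeta|)$ and $\tilde z\cdot\tilde z-1=O(|\zeta|^2)$. So (F2) gives the first bound.

For the second, consider on $\Omega=\{z\in\C^p:|z-y|<r_0\}$ the psh function
\[g=|\im\zeta|+A_1\psi(\zeta)-A_2\re\big((z-y)\cdot(z-y)\big).\]
By (\ref{eq:Sigma}), $g\leq0$ on $S\cap\Omega$ if $A_1$ is large. Choose $A_2$ with $A_2r_0^2\geq\sup_\Omega(|\im\zeta|+A_1\psi)$. On $\partial\Omega$ we then have $g\leq2A_2|\im z|^2\leq CV$, by Lemma \ref{lem:V}(ii). Lemma \ref{lem:V}(iii) gives $g\leq CV$ in $\Omega$. It remains to note that $|z-y|\leq C|\zeta|$.
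\end{proof}

The next lemma is the key step. It says that an error of relative size $\eta$ at one scale remains of relative size $\eta$ at all smaller scales.
\begin{lem}\label{lem:glue}
There is $r_1>0$ with the following property. Let $0<R\leq r_1$, $\eta\geq R^\beta$, $\eps\geq0$ and $A\geq 1$. Let $g$ be continuous and psh on $\C^p$, with
\[g\leq v+A\eta R\ \text{ on }\{|\zeta|=R\},\qquad g\leq\eps+A|\zeta'|^{1+\beta}\ \text{ on }\Sigma\cap\{|\zeta|<R\}.\]
Then $g(\zeta)\leq v(\zeta)+\eps+C_A\eta|\zeta|$ for $|\zeta|\leq R$.
\end{lem}
\begin{proof}
Choose $r_1$ so that, for $|\zeta|\leq r_1$, Lemma \ref{lem:apriori} applies and $|z(\zeta)-y|<r_0$. Require also $C_0r_1^\beta\leq1/4$. Replacing $g$ by $\max\{g(\zeta),g(\zeta',-\zeta_p)\}$, we may assume that $g$ is even in $\zeta_p$. Put
\[\tilde g=g-\eps+A_1\psi-2A_2\eta\re(\zeta\cdot\zeta)/R.\]
If $A_1$ is large in terms of $A$, then $\tilde g\leq0$ on $\Sigma\cap\{|\zeta|<R\}$, by (\ref{eq:Sigma}). Since $\eta\geq R^\beta$, we can choose $A_2$ in terms of $A$ so that $g+A_1\psi\leq v+A_2\eta R$ on the sphere $|\zeta|=R$. On this sphere $|\im\zeta|\leq C_0v+R/4$, and therefore
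\[\tilde g\leq v-A_2\eta R+4A_2\eta|\im\zeta|\leq(1+4A_2C_0\eta)\,v.\]
Lemma \ref{lem:V}(iii), applied to $\tilde g/(1+4A_2C_0\eta)$ on $z(\{|\zeta|<R\})$, extends this inequality to the ball. Finally, $\eta v$, $|\psi|$ and $\eta|\zeta|^2/R$ are all $O(\eta|\zeta|)$ there.
\end{proof}

\subsubsection{Proof of the proposition}
Below, $r$ and $s$ are smaller than a constant independent of $y$.

\emph{Step 1: $v$ is nearly invariant under real translations.}
Let $x\in\R^p$ with $|x|\leq r$, and let $R=r^{1/4}$. Take $\zeta\in\Sigma$ with $|\zeta|<R$ and put $m=|\zeta'|+r$. The number $\zeta_p$ is either real, or imaginary of modulus at most $Cm^{1+2\beta}$. In both cases $(\zeta_p+x_p)^2$ is within $Cm^{2+2\beta}$ of $[0,\infty)$. By (\ref{eq:graph}), $z(\zeta+x)$ is within $Cm^{2+2\beta}$ of $S$. Lemma \ref{lem:V}(i) gives
\[v(\zeta+x)\leq Cr^{1+\beta}+C|\zeta'|^{1+\beta}.\]
It also gives $v(\cdot+x)\leq v+Cr^{1/2}$ on $\{|\zeta|=R\}$. Lemma \ref{lem:glue} with $\eta=R^\beta$ now yields $v(\zeta+x)\leq v(\zeta)+Cr^{1+\beta/4}$ for $|\zeta|\leq2r$. Applying this with both $x$ and $-x$, we get
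\begin{equation}\label{eq:trans}
|v(x+i\omega)-v(i\omega)|\leq\Delta_r:=Cr^{1+\beta/4}\qquad(x,\omega\in\R^p,\ |x|,|\omega|\leq r).
\end{equation}

\emph{Step 2: $v$ is nearly convex.}
Let $f(\zeta)=v(\zeta)-3\Delta_r\re(\zeta\cdot\zeta)/r^2$, which is psh. For $|\omega|<r$ put $g_r(\omega)=\max_{|x|\leq r}f(x+i\omega)$. By (\ref{eq:trans}), the maximum is attained at a point with $|x|<r$, and
\begin{equation}\label{eq:conv}
v(i\omega)\leq g_r(\omega)\leq v(i\omega)+4\Delta_r.
\end{equation}
At each point, the continuous function $g_r(\im\zeta)$ is locally touched from below by a real translate of $f$. It is therefore psh, which means that $g_r$ is convex. As $0\leq g_r\leq Cr$, its subgradients on $\{|\omega|\leq r/2\}$ are bounded by $C$.

\emph{Step 3: $v$ is nearly homogeneous.}
Fix a unit vector $e\in\R^p$ and let $k(s)=v(ise)/s$. Convexity of $g_{2s}$ and (\ref{eq:conv}) give
\begin{equation}\label{eq:one}
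k(s/2)\leq k(s)+Cs^{\beta/4}.
\end{equation}
For the opposite inequality, write $s=r\eta$ with $\eta=r^{\beta/8}$. Then $\Delta_r=Cs\eta$ and $\eta\leq s^{\alpha/33}$. Let $\xi$ be a subgradient of $g_r$ at $se$. We have $\xi\cdot se\geq g_r(se)-g_r(0)$, so $k(s)\leq\xi\cdot e+C\eta$. We also have $\xi\cdot\omega\leq g_r(\omega)+Cs$ for $|\omega|<r$. By (\ref{eq:trans}) and (\ref{eq:conv}),
\[\xi\cdot\im\zeta\leq v(\zeta)+C\eta r\qquad\text{for }|\zeta|=r/2.\]
In view of (\ref{eq:Sigma}), Lemma \ref{lem:glue} applies to $g=\xi\cdot\im\zeta$ with $R=r/2$ and $\eps=0$. At $\zeta=is'e$ it gives $\xi\cdot e\leq k(s')+C\eta$. Hence
\begin{equation}\label{eq:two}
k(s)\leq k(s')+Cs^{\alpha/33}\qquad\text{for all }0<s'\leq s.
\end{equation}
By (\ref{eq:two}) the bounded function $k$ has a limit $h(e)$ at $0$, and $k(s)\leq h(e)+Cs^{\alpha/33}$. Iterating (\ref{eq:one}) gives $h(e)\leq k(s)+Cs^{\beta/4}$.

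Thus $h(\omega)=\lim_{s\downarrow0}v(is\omega)/s$ exists and is positively homogeneous. Together with (\ref{eq:trans}), these bounds give $|v(\zeta)-h(\im\zeta)|\leq C|\zeta|^{1+\alpha/33}$. By (\ref{eq:conv}), $h$ is convex. By Lemma \ref{lem:apriori}, $c|\omega|\leq h(\omega)\leq C|\omega|$. It is even in $\omega_p$, and it is even because $V(\bar z)=V(z)$. So $h$ is the support function of a body $B_y$ with the stated properties.\qed

\subsection{Proof of Theorem \ref{th:univ}}
We drop the index $y$ and write $\zeta=(a',\sqrt{a_p})$, so that $[a]=|\zeta|$. The function $H$ is psh and vanishes on $\HH$. It satisfies $H(a)\asymp|\im\zeta|$ and $H(ra',r^2a_p)=rH(a)$ for $r>0$. Moreover $|H(a)-H(\tilde a)|\leq C|a-\tilde a|^{1/2}$ when $|a-\tilde a|\leq1$. We shall use that, for any complex vector $u$,
\begin{equation}\label{eq:sqrt}
(\im\sqrt{u\cdot u})^2=\tfrac12\big(|u\cdot u|-\re(u\cdot u)\big)\leq|\im u|^2.
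\end{equation}

\subsubsection{The model space}
For $\frac12\leq m\leq2$, let $\mathcal H_m$ be the space of entire functions $F$ that are square integrable on $\HH$ and for which $Fe^{-mH}$ has at most polynomial growth on $\C^p$. We give it the norm of $L^2(\HH)$. Let $E_a(\xi)=e^{i\xi'\cdot a'}J_0(\xi_p\sqrt{a_p})$. Since $|J_0(z)|\leq e^{|\im z|}$, the symmetries of $B$ give $|E_a|\leq e^{mH(a)}$ on $mB$.

\begin{lem}\label{lem:model}
The functional $F\mapsto\sum_jc_jF(a^{j})$ on $\mathcal H_m$ has squared norm $\int_{mB}|\sum_jc_jE_{a^j}|^2d\sigma$. In particular $|F|\leq C\|F\|e^{mH}$.
\end{lem}
\begin{proof}
For $F\in\mathcal H_m$ and $u\in\C^2$ put $f(a',u)=F(a',u\cdot u)$. Then $\|f\|^2_{L^2(\R^{p+1})}=\pi\|F\|^2$. The set $\tilde B=\{(\xi',\xi'')\in\R^{p-1}\times\R^2:(\xi',|\xi''|)\in B\}$ is convex and symmetric, with support function $h(\omega',|\omega''|)$. This expression is nondecreasing in $|\omega''|$. By (\ref{eq:sqrt}) and (F3), $\hat f$ is supported in $m\tilde B$. It is radial in $\xi''$, so Fourier inversion gives
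\[F(a)=(2\pi)^{-p-1}\int_{m\tilde B}\hat f(\xi',\xi'')\,E_a(\xi',|\xi''|)\,d\xi'd\xi'',\qquad\|F\|^2=\frac{\|\hat f\|^2_{L^2}}{\pi(2\pi)^{p+1}}.\]
Conversely, every function in $L^2(m\tilde B)$ that is radial in $\xi''$ defines an element of $\mathcal H_m$ in this way. The squared norm of the functional is therefore $\pi(2\pi)^{-p-1}\int_{m\tilde B}|\sum_jc_jE_{a^j}|^2$. Polar coordinates replace $d\xi''$ by $\pi|\xi_p|d\xi_p$ on $\R$, and $\pi^2(2\pi)^{-p-1}$ is the constant in $\sigma$.
\end{proof}

\begin{lem}\label{lem:dbar}
Let $U$ be continuous and psh on $\C^p$, and let $0<r\leq1$ be such that $|U(z)-U(\tilde z)|\leq1$ whenever $|z-\tilde z|\leq r$. Let $\phi\in C_c^\infty(\C^p)$ have support of volume at most $M$, with $M\geq1$, and suppose $|\bar\partial\phi|\leq\delta e^U$. Then there is an entire function $F$ with
\[|F-\phi|\leq C\delta r^{-p}M^{1/2}(1+|z|^2)e^U.\]
\end{lem}
\begin{proof}
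Take $F=\phi-u$ with $u$ from (F4). Then $F$ is entire, $u$ is smooth, and the weighted integral of $|u|^2$ is at most $\delta^2M$. Apply the pointwise bound in (F4) on balls of radius $r$.
\end{proof}

\subsubsection{Comparison of polynomials with the model}
Let $\Psi=\Psi_{y,d}$, $\tilde S=\Psi^{-1}(S)$ and $\tilde w=w\circ\Psi/w(y)$. For a complex polynomial $P$ of degree at most $d$, put
\[\tilde P=\big(w(y)d^{-p-1}\big)^{1/2}P\circ\Psi,\qquad\text{so that}\qquad\|P\|^2_{L^2(\mu)}=\int_{\tilde S}|\tilde P|^2\tilde w\,da.\]
Let $L=d^{4\gamma}$, so that $L^{p+4}=d^{\alpha/33}$. We work in the windows
\[\mathcal W=\{a\in\C^p:[a]\leq L\},\qquad\mathcal W_0=\{a\in\C^p:[a]\leq L^{1/4}=d^\gamma\}.\]
For large $d$ the following three statements hold.
\begin{itemize}
\item[(i)] $|dV\circ\Psi-H|\leq Cd(L/d)^{1+\alpha/33}\leq1$ on $\mathcal W$, by Proposition \ref{prop:cone}.
\item[(ii)] On $(\tilde S\,\triangle\,\HH)\cap\mathcal W$ we have $|a_p|\leq Cd^{-\alpha}L^3$, by (\ref{eq:graph}). So this set has volume at most $1/L$, and $H\leq1$ on it.
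\item[(iii)] $|\tilde w-1|\leq C(L/d)^\alpha\leq1/L$ on $\tilde S\cap\mathcal W$.
\end{itemize}
The localizing factor is the entire function $G(a)=\exp(-L^{-3/2}\zeta\cdot\zeta)$, where $\zeta\cdot\zeta=a'\cdot a'+a_p$. With $\eta=C_1L^{-1/2}$ and $C_1$ a large constant,
\begin{equation}\label{eq:G}
|G(a)|\leq\exp\big(-L^{-3/2}[a]^2+\eta H(a)\big)\qquad\text{on }\mathcal W.
\end{equation}
Also $|G-1|\leq2/L$ on $\mathcal W_0$, and $|G|\leq1$ on $(\tilde S\cup\HH)\cap\mathcal W$ by (\ref{eq:Sigma}). Fix a smooth cutoff $0\leq\chi\leq1$, supported in $\mathcal W$ and equal to $1$ for $[a]\leq L/2$, with $|\nabla\chi|\leq C$. Note that $e^{-c\sqrt L}$ decays faster than any power of $d$.

\emph{From a polynomial to the model.}
Let $\|P\|_{L^2(\mu)}=1$. By (\ref{eq:BW}), (\ref{eq:nik}) and (i), $|\tilde P|\leq Ce^H$ on $\mathcal W$. By (\ref{eq:G}), the function $\phi=\chi G\tilde P$ satisfies $|\bar\partial\phi|\leq Ce^{-\sqrt L/4}e^{(1+\eta)H}$. Lemma \ref{lem:dbar}, with $r$ a constant, gives an entire $F_0$ such that
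\[|F_0-\phi|\leq e^{-\sqrt L/5}(1+|a|^2)e^{(1+\eta)H}.\]
To make it square integrable, multiply by the entire function
\[G_1(a)=\Big(\frac{\sin(\sqrt{\zeta\cdot\zeta}/L)}{\sqrt{\zeta\cdot\zeta}/L}\Big)^{p+5}.\]
By (\ref{eq:sqrt}), $|G_1|\leq e^{\eta H}$ everywhere. On $\HH$ we have $|G_1|\leq\min(1,L/[a])^{p+5}$, so $\int_\HH(1+|a|^2)^2|G_1|^2\leq CL^{p+9}$. On $\mathcal W_0$ we have $|G_1-1|\leq C/L$ and $\eta H\leq1$. Finally, (ii) and (iii) give $\int_\HH|\phi|^2\leq1+C/L$. Hence $F=G_1F_0$ satisfies
\begin{equation}\label{eq:fwd}
F\in\mathcal H_{1+2\eta},\qquad\|F\|\leq1+C/L,\qquad|F-\tilde P|\leq CL^{-1}e^H\ \text{ on }\mathcal W_0.
\end{equation}

\emph{From the model to a polynomial.}
Let $F\in\mathcal H_{1-2\eta}$ with $\|F\|=1$, and put $\phi=\chi GF$. By Lemma \ref{lem:model}, (\ref{eq:G}), (i) and the inequality $\eta d\geq2$,
\[|\bar\partial(\phi\circ\Psi^{-1})|\leq Cd^2e^{-\sqrt L/4}e^{(d-2)V}.\]
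By Lemma \ref{lem:V}(i), Lemma \ref{lem:dbar} applies with $U=(d-2)V$ and $r=cd^{-2}$. It gives an entire $F_1$ with
\[|F_1-\phi\circ\Psi^{-1}|\leq e^{-\sqrt L/5}(1+|z|^2)e^{(d-2)V}.\]
Thus $F_1=O(|z|^d)$ at infinity, so $F_1$ is a polynomial of degree at most $d$. Define $P$ by $\tilde P=F_1\circ\Psi$. On $\tilde S$, which has volume $O(d^{p+1})$, we have $|\tilde P-\phi|\leq Ce^{-\sqrt L/5}$. By (ii), (iii) and Lemma \ref{lem:model}, $\int_{\tilde S}|\phi|^2\tilde w\leq1+C/L$. Hence
\begin{equation}\label{eq:bwd}
\|P\|_{L^2(\mu)}\leq1+C/L,\qquad|\tilde P-F|\leq CL^{-1}e^H\ \text{ on }\mathcal W_0.
\end{equation}

\emph{Conclusion.}
Let $a^1,a^2\in\mathcal W_0$ and $|c_1|,|c_2|\leq1$, and put $\ell(F)=\sum_jc_je^{-H(a^j)}F(a^j)$. Let $N_m$ be the norm of $\ell$ on $\mathcal H_m$, and let $N$ be the maximum of $|\ell(\tilde P)|$ over $\|P\|_{L^2(\mu)}\leq1$. By (\ref{eq:fwd}) and (\ref{eq:bwd}),
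\[N\leq(1+C/L)N_{1+2\eta}+C/L,\qquad N_{1-2\eta}\leq(1+C/L)N+C/L.\]
For this functional the integrand in Lemma \ref{lem:model} is bounded by a constant on $(1+2\eta)B$. So $N_1=O(1)$ and $N^2_{1\pm2\eta}=N_1^2+O(\eta)$. Therefore $N^2=N_1^2+O(\eta)$.

Both $N^2$ and $N_1^2$ are Hermitian forms in $(c_1,c_2)$. Their matrices are $e^{-H(a^j)-H(a^k)}$ times
\[w(y)d^{-p-1}\kappa_{\mu,d}\big(\Psi(a^j),\Psi(\overline{a^k})\big)\qquad\text{and}\qquad\KK(a^j,\overline{a^k}),\]
respectively. Since $H(\bar a)=H(a)$ and $\eta=O(d^{-2\gamma})$, polarization proves the theorem.\qed

\subsection{Proof of Theorem \ref{th:level}}
Write $Q=Q_{\nu,d}$. Constants now depend on $S$ and $A$. Fix $y\in\partial S$, let $b=b(y)$, and put
\[x_u=y+(u/d)^2\n(y)=\Psi_{y,d}(0,-u^2),\qquad u_1=d^{\gamma/(p+4)}=d^{2\gamma'}.\]

\emph{Step 1: the model on the outer normal.}
Let $k(u)=\int_{B_y}I_0(u\xi_p)^2d\sigma$. Recall that $ce^s/\sqrt{1+s}\leq I_0(s)\leq e^s$ and $0\leq I_1(s)\leq I_0(s)$ for $s\geq0$, and that $I_1(s)/I_0(s)\to1$ as $s\to\infty$. By convexity, $B_y$ contains a ball of radius $c/u$ on which $\xi_p\geq b-C/u$. Hence, for large $u$,
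\begin{equation}\label{eq:k}
cu^{-p-1}e^{2bu}\leq k(u)\leq Ce^{2bu}.
\end{equation}
Moreover, uniformly in $y$,
\begin{equation}\label{eq:par}
\int_{B_y}\big(\xi_pI_1(u\xi_p)-bI_0(u\xi_p)\big)^2d\sigma=o(k(u))\qquad\text{as }u\to\infty.
\end{equation}
Indeed, the integrand is $o(I_0(u\xi_p)^2)$ where $|\xi_p|\geq b-u^{-1/2}$. The rest of $B_y$ contributes at most $Ce^{2bu-2\sqrt u}$.

\emph{Step 2: monotonicity.}
Consider the following functionals on $\R[X]_d$, with $j<p$:
\[\ell_u(P)=P(x_u),\qquad\ell'_u(P)=\frac{\partial}{\partial u}P(x_u),\qquad\ell_u^j(P)=d^{-1}\,e_j\cdot\nabla P(x_u).\]
Let $\|\cdot\|$ be the norm dual to that of $L^2(\lambda_S)$. Apply Theorem \ref{th:univ} to $\lambda_S$, and use Cauchy's estimates on unit polydiscs centred at $(0,-u^2)$. For $1\leq u\leq u_1$, the Gram matrix of these functionals, divided by $d^{p+1}$, differs by $O(u^2d^{-\gamma}e^{2bu})$ from the Gram matrix in $L^2(B_y,\sigma)$ of
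\[I_0(u\xi_p),\qquad\xi_pI_1(u\xi_p),\qquad i\xi_jI_0(u\xi_p).\]
By (\ref{eq:k}), this error is $O(k(u)/u_1)$. Together with (\ref{eq:par}), this gives a constant $u_0\geq3$ such that, for large $d$ and $u_0\leq u\leq u_1$,
\[\|\ell_u\|^2\asymp d^{p+1}k(u),\qquad\|\ell_u'-b\ell_u\|\leq\frac b{2A}\|\ell_u\|,\qquad\|\ell^j_u\|\leq C\|\ell_u\|.\]
The middle inequality says that $\ell_u'$ is almost parallel to $\ell_u$. This survives a bounded change of inner product. Indeed, by (\ref{eq:equiv}) the norm $\|\cdot\|_\nu$ dual to that of $L^2(\nu)$ is within a factor $\sqrt A$ of $\|\cdot\|$. So $\|\ell'_u-b\ell_u\|_\nu\leq\frac b2\|\ell_u\|_\nu$. Since $Q(x_u)=\|\ell_u\|_\nu^2$, we get for $u_0\leq u\leq u_1$
\begin{gather}
\frac{\partial}{\partial u}Q(x_u)=2\langle\ell_u',\ell_u\rangle_\nu\geq b\,Q(x_u),\qquad|e_j\cdot\nabla Q(x_u)|\leq Cd\,Q(x_u),\label{eq:mono}\\
\log\big(Q(x_u)/d^{p+1}\big)=2bu+O(\log u).\label{eq:size}
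\end{gather}

\emph{Step 3: near and far points.}
If $\dist(x,S)\leq(u_0/d)^2$, then $dV(x)\leq Cu_0$ by Lemma \ref{lem:V}(i). By (\ref{eq:BW}), (\ref{eq:nik}) and (\ref{eq:equiv}), $Q(x)<Kd^{p+1}\leq\tau$ for a suitable constant $K\geq e^2$.

Suppose next that $t=\dist(x,S)\geq(u_1/d)^2$. Write $x=y+t\n(y)$ with $y$ a nearest point of $S$. Put $r=\max(t,\rho)$, $o=y+r\n(y)$ and $D=\diam S$. Then $r\leq|z-o|\leq r+D$ on $S$, while $|x-o|^2\leq r^2-rt$. The quadratic polynomial
\[z\mapsto1+\frac{r^2-|z-o|^2}{(r+D)^2}\]
maps $S$ into $[0,1]$ and is at least $1+c\min(t,1)$ at $x$. Compose it with the Chebyshev polynomial of degree $\lfloor d/2\rfloor$ and use (\ref{eq:ext}). For large $d$ this gives $Q(x)\geq ce^{cu_1}>\exp(d^{\gamma'})\geq\tau$.

\emph{Step 4: conclusion.}
By Step 3 and (\ref{eq:mono}), on each normal segment $\{x_u:0\leq u\leq u_1\}$ the function $Q$ takes the value $\tau$ exactly once. This happens at some $u_\tau(y)\in(u_0,u_1)$, with positive derivative. All points farther from $S$ have $Q>\tau$. So $\tau$ is a regular value, and $S_{\nu,d}(\tau)$ has the form stated in (a) with $t_\tau=(u_\tau/d)^2$. The function $t_\tau$ is $C^1$ by the implicit function theorem.

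Fix $\chi\in C_c^\infty(-\rho,\rho)$ with $\chi(0)=1$. Define
\[\Gamma_s(y+t\n(y))=y+\big(t+s\,t_\tau(y)\chi(t)\big)\n(y)\qquad(|t|<\rho),\]
and let $\Gamma_s$ be the identity elsewhere. For large $d$ we have $\max t_\tau\cdot\max|\chi'|<1$. Each $\Gamma_s$ is then a $C^1$ diffeomorphism, and $\Gamma_1(S)=S_{\nu,d}(\tau)$. This proves (a).

By (\ref{eq:size}), $T=2bu_\tau+O(\log u_\tau)$. Hence $u_\tau\asymp T$, and (b) follows. By (\ref{eq:mono}), the derivative of $Q$ along $\n(y)$ at $x_{u_\tau}$ is at least $cd^2\tau/T$, and the tangential derivatives are at most $Cd\tau$ in modulus. This proves (c).\qed

\subsection{Proof of Corollary \ref{cor:max} and Theorem \ref{th:emp}}
For $0\leq a_p\leq d^{2\gamma}$ we have $\KK_y((0,a_p),(0,a_p))\leq\sigma(B_y)$, with equality at $a_p=0$, because $|J_0|\leq1$ on $\R$. Theorem \ref{th:univ} therefore handles the points of $S$ within $d^{2\gamma-2}$ of $\partial S$. At all other points of $S$, (\ref{eq:nik}) gives $Q_{\mu,d}\leq Cd^{p+1-\gamma}$. This proves the formula for the maximum.

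The function $t\mapsto I_0(\xi_p\sqrt t)^2$ is a power series with nonnegative coefficients. So its derivative is at least $\xi_p^2/2$ for $t\geq0$. By Theorem \ref{th:univ} and Cauchy's estimates, $Q_{\mu,d}(y+t\n(y))$ has positive derivative on $0\leq t\leq(u_0/d)^2$ for large $d$. With (\ref{eq:mono}), it has positive derivative on the whole segment $0\leq t\leq(u_1/d)^2$. Step 4 above now gives (a) for every $\tau$ in the range of the corollary.

For Theorem \ref{th:emp}, (F5) and (\ref{eq:nik}) show that, with the stated probability, $\mu_n$ satisfies (\ref{eq:equiv}) with $A=2\max(w_+,1/w_-)$. Apply Theorem \ref{th:level}. Under the conditions on $d_n$, the threshold $\tau=n$ is admissible for large $n$. The failure probability is then at most $2n^{1-cC}$, which is summable if $C$ is large. The Borel--Cantelli lemma concludes the proof.\qed

\subsection{Proof of Theorem \ref{th:over}}
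Constants may now depend on $\eps$. The hypotheses imply $\log n\asymp\log d$. Let $M=(\log n)^{\eps/(2p+2)}$, and fix an integer $k$ with $(2k-p-5)\eps\geq2p+2$. Then $M^{2k-p-5}\geq\log n$. Let $m$ be the largest odd integer with $km\leq d$.

\emph{Step 1: boundary cells.}
For $y\in\partial S$ put
\[\theta_y(x)=c_0\big(|x-y|^2-\rho\,(x-y)\cdot\n(y)\big),\]
with $c_0>0$ so small that $\theta_y\leq1$ on $S$. The outer tangent ball gives $\theta_y(x)\geq c_0|x-y|^2/2$ on $S$. The set $S\cap\{\theta_y\leq s^2\}$ therefore has diameter $O(s)$ and normal extent $O(s^2)$. For $s\leq1$ it contains a cap of height $cs^2$ of the inner tangent ball. Hence
\begin{equation}\label{eq:cell}
\mu(\theta_y\leq s^2)\asymp\min(s,1)^{p+1}.
\end{equation}
Define the cell $\mathcal C_y=S\cap\{m^2\theta_y\leq M^2\}$ and its core $\mathcal C'_y=S\cap\{m^2\theta_y\leq1/2\}$. Let $\mathcal E_y$ be the event that $\mathcal C_y$ contains exactly one sample point, and that this point lies in $\mathcal C'_y$. Put
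\[Z_y=\sum_{i\leq n:\,X_i\notin\mathcal C_y}\big(m^2\theta_y(X_i)\big)^{2-k}.\]

\emph{Step 2: an isolated point has its own component.}
Suppose that $\mathcal E_y$ holds, and let $X$ be the sample point in the core. Since $m$ is odd,
\[N(\theta)=\Big(\frac{\sin(m\arcsin\sqrt\theta)}{m\sqrt\theta}\Big)^k\]
is a polynomial of degree $k(m-1)/2$. It satisfies $N(\theta)^2\leq(m^2\theta)^{-k}$ on $(0,1]$, and $N(\theta)\geq(2/\pi)^k$ for real $\theta$ with $|\theta|\leq m^{-2}$. Put $\Theta_j(x)=m\,(x-y)\cdot e_j$ for $j<p$, and $\Theta_p=m^2\theta_y$. Consider the open set
\[O=\big\{x\in\R^p:\max_j|\Theta_j(x)-\Theta_j(X)|<1/2\big\}.\]
On its closure $|\theta_y|\leq m^{-2}$, so $X$ is the only sample point in $O$.

Let $x\in\partial O$ and choose $j$ with $|\Theta_j(x)-\Theta_j(X)|=1/2$. The polynomial $P=(\Theta_j-\Theta_j(X))\,N(\theta_y)$ has degree at most $k(m-1)+2\leq d$. It vanishes at $X$, and $P(x)^2\geq\frac14(2/\pi)^{2k}$. On $S\setminus\mathcal C_y$ we have $|\Theta_j-\Theta_j(X)|\leq Cm^2\theta_y$, so $\sum_iP(X_i)^2\leq CZ_y$.

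By (\ref{eq:ext}) there is thus a constant $c_1>0$ such that $Z_y<c_1$ implies $Q_{\mu_n,d}>n$ on $\partial O$. In that case the component of $\widehat S_{n,d}$ that contains $X$ lies in $O$, and contains no other sample point.

\emph{Step 3: counting.}
Choose at least $c(d/M)^{p-1}$ boundary points $y$ with pairwise disjoint cells. Let $Y$ be the number of them for which $\mathcal E_y$ holds. Write $\pi_y=\mu(\mathcal C_y)$ and $\pi'_y=\mu(\mathcal C'_y)$. By (\ref{eq:cell}), $\pi_y\to0$ uniformly and $n\pi_y\leq C(\log n)^{1-\eps/2}=o(\log d)$. Therefore
\[\PP(\mathcal E_y)=n\pi'_y(1-\pi_y)^{n-1}\geq n\,d^{-p-1-o(1)},\qquad\EE Y\geq n\,d^{-2-o(1)}\to\infty.\]
For two distinct chosen points $y,z$,
\[\PP(\mathcal E_y\cap\mathcal E_z)=n(n-1)\pi'_y\pi'_z(1-\pi_y-\pi_z)^{n-2}\leq\frac{\PP(\mathcal E_y)\PP(\mathcal E_z)}{(1-\pi_y)(1-\pi_z)}.\]
So ${\rm Var}\,Y=o((\EE Y)^2)$, and $Y/\EE Y\to1$ in probability.

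Given $\mathcal E_y$, the other $n-1$ points are independent, with law $\mu$ conditioned on $S\setminus\mathcal C_y$. Summing (\ref{eq:cell}) over dyadic shells gives
\[\EE[Z_y\mid\mathcal E_y]\leq Cn\,d^{-p-1}M^{p+5-2k}\leq C(\log n)^{-\eps}.\]
By Markov's inequality, the expected number of chosen points for which $\mathcal E_y$ holds and $Z_y\geq c_1$ is $o(\EE Y)$. With probability tending to $1$, Step 2 thus applies to at least $\frac12\EE Y\geq n\,d^{-2-\eps/2}$ cells. They give distinct components. This number tends to infinity, whereas $S$ has finitely many components.\qed

\end{document}
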